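# A Short Proof of the Security Theorem for Seldonian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ozisik and Thomas (NeurIPS 2020) bounded how far the threshold of a Seldonian safety test must be raised to withstand $k$ fabricated trajectories, for both ordinary and weighted importance sampling. Their proof finds an optimal attack by multivariable calculus and then maximizes its effect over datasets. We prove the same theorem, with the same constants and no additional assumptions, using one line of arithmetic per estimator. Neither optimization is needed.

## 1 Introduction

In high-risk uses of *reinforcement learning* (RL), such as medical treatment, a new policy should be checked before it is deployed. *Seldonian* algorithms [8; 9] do this with a *safety test*, which accepts a policy only if a lower confidence bound on its performance reaches a threshold. The bound is computed from logged trajectories, so an attacker who adds trajectories to the log can inflate it.

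Ozisik and Thomas [6] call a test $\alpha$-secure if raising its threshold by $\alpha$ restores its guarantee under every such attack. Their main result, Theorem 1, gives sufficient values of $\alpha$ for two standard tests. To prove it, they introduce a notion of adversarial monotonicity and verify it for each estimator by computing first and second partial derivatives and classifying critical points. They then construct an optimal attack, maximize its effect over clean datasets, and convert the result into a probability statement. The argument takes five lemmas and an auxiliary theorem.

In this paper, we give a direct proof. Each estimate is a fraction, and an attack adds a nonnegative amount to its numerator and to its denominator. We split the corrupted fraction into a clean part and a fabricated part. The clean part cannot exceed the original estimate, because only its denominator has grown. Bounding the fabricated part and adding the change in the confidence width gives exactly the constants of [6].

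## 2 Background

We consider an episodic Markov decision process with finite state and action sets and horizon $\tau$. A trajectory $H$ has a *return* $g(H)\in[0,1]$, and $J(\pi)$ is the expected return of policy $\pi$. A dataset $D$ consists of $n\ge1$ independent trajectories from a *behavior policy* $\pi_b$, and is used to assess an *evaluation policy* $\pi_e$. The *importance weight* of a trajectory is

$$w(H)=\prod_{t=0}^{\tau-1}\frac{\pi_e(S_t,A_t)}{\pi_b(S_t,A_t)}.$$

Let $i^*$ be the largest possible weight, and let $i^{\min}\ge0$ be a lower bound on the nonzero weights. Thus the minimum weight $i^{\min}$ of [6] may be read as either the smallest weight or the smallest positive weight.

### 2.1 Safe Reinforcement Learning

Fix $\delta\in(0,1]$, and write

$$G=\sum_{H\in D}w(H)g(H),\qquad W=\sum_{H\in D}w(H),\qquad \varepsilon_n=\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

The *importance sampling* (IS) estimate of $J(\pi_e)$ is $G/n$, and the *weighted importance sampling* (WIS) estimate is $G/W$. As in [6, Appendix A], we assume $W>0$ whenever WIS is used, so that the estimate is defined. Subtracting the *Chernoff-Hoeffding* (CH) width gives

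$$L^{\mathrm{IS}}(D)=\frac Gn-i^*\varepsilon_n,\qquad L^{\mathrm{WIS}}(D)=\frac GW-\varepsilon_n. \tag{1}$$

With $L$ either of these, the safety test $\varphi(\pi_e,D,z)$ returns `True` exactly when $L(D)\ge z$. The usual threshold is $z=J(\pi_b)$.

## 3 Related Work

The attacker model, the definitions of security, and the theorem with its constants are all due to Ozisik and Thomas [6], and theirs is the only earlier proof that we know of. We keep one of their ideas: a bound on the increase of $L$ that holds for every dataset implies security (their Lemma 5). We prove this step again in the last paragraph of our proof.

The closest precedent for our arithmetic comes from work on concentration inequalities. Kuzborskij and Szepesvári [3, Appendix B.3] use the fact that removing one sample changes a WIS estimate by at most that sample's share of the total weight. The first inequality in (3) below is a one-sided form of this fact, with all fabricated trajectories treated as a single sample. We claim no novelty for the inequality. Our contribution is to show that it replaces the optimization arguments of [6].

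Other works study different attackers. Ma et al. [5] alter rewards to control the policy learned by batch RL, and Lobo et al. [4] use influence functions to find small perturbations that mislead off-policy estimators.

## 4 Problem Formulation

Fix $k\ge1$. An *attack function* $m$ inspects $D$ and appends $k$ trajectories to it, producing a dataset $m(D,k)$ of size $n+k$. Like all trajectories, these have weights in $[0,i^*]$ and returns in $[0,1]$. They may differ from one another and may depend on $D$, on both policies, and on the test. Let $\mathcal M$ be the set of attack functions. We restate the assumptions and definitions of [6].

**Assumption 1 (Inferior $\pi_e$).** $J(\pi_e)<J(\pi_b)$.

**Assumption 2 (Absolute continuity).** $\pi_e(s,a)=0$ whenever $\pi_b(s,a)=0$.

**Assumption 3 ($\varphi$ safety).** Under Assumption 1, $\Pr\big(\varphi(\pi_e,D,J(\pi_b))=\texttt{True}\big)<\delta$.

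**Definition 1 ($\alpha$-security).** Given Assumptions 1–3, $\varphi$ is *$\alpha$-secure* if every $m\in\mathcal M$ satisfies

$$\Pr\big(\varphi(\pi_e,m(D,k),J(\pi_b)+\alpha)=\texttt{True}\big)<\delta.$$

The WIS test need not satisfy Assumption 3, so it is compared with its own behavior on clean data.

**Definition 2 (Quasi-$\alpha$-security).** Given Assumptions 1 and 2, $\varphi$ is *quasi-$\alpha$-secure* if every $m\in\mathcal M$ satisfies

$$\Pr\big(\varphi(\pi_e,m(D,k),J(\pi_b)+\alpha)=\texttt{True}\big)\le\Pr\big(\varphi(\pi_e,D,J(\pi_b))=\texttt{True}\big).$$

## 5 Analysis of Existing Algorithms

In this section, we state the theorem and prove it from the definitions alone.

Table 1: **The security constants of [6].**

| Estimator | $\alpha'$ |
|---|---|
| CH, IS | $i^*\left(\varepsilon_n-\varepsilon_{n+k}+\dfrac{k}{n+k}\right)$ |
| CH, WIS | $\varepsilon_n-\varepsilon_{n+k}+\dfrac{ki^*}{i^{\min}+ki^*}$ |

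**Theorem 1 (Ozisik and Thomas [6]).** *For every $\alpha\ge\alpha'$, each test in Table 1 is quasi-$\alpha$-secure, and it is $\alpha$-secure if it satisfies Assumption 3.*

*Proof.* Fix $D$ and $m$. Let $G'$ and $W'$ be the sums of $wg$ and of $w$ over the $k$ appended trajectories, so that $0\le G'\le W'\le ki^*$. Since $G\ge0$, splitting the numerator of each corrupted estimate gives

$$\text{IS:}\qquad\frac{G+G'}{n+k}\le\frac Gn+\frac{ki^*}{n+k}, \tag{2}$$

$$\text{WIS:}\qquad\frac{G+G'}{W+W'}\le\frac GW+\frac{W'}{W+W'}\le\frac GW+\frac{ki^*}{i^{\min}+ki^*}. \tag{3}$$

After cross-multiplying, the last step says $W'\,i^{\min}\le ki^*\,W$. This holds because $W'\le ki^*$ and because $W>0$ forces $W\ge i^{\min}$.

The attack also reduces the width subtracted in (1), by $i^*(\varepsilon_n-\varepsilon_{n+k})$ for IS and by $\varepsilon_n-\varepsilon_{n+k}$ for WIS. Hence, for both tests,

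$$L(m(D,k))\le L(D)+\alpha'. \tag{4}$$

For $\alpha\ge\alpha'$, the event $L(m(D,k))\ge J(\pi_b)+\alpha$ therefore implies the event $L(D)\ge J(\pi_b)$. Taking probabilities gives quasi-$\alpha$-security. Under Assumption 3 the second event has probability less than $\delta$, which gives $\alpha$-security. $\square$

The following remarks are not needed for the proof.

**The IS test satisfies Assumption 3.** Hoeffding's inequality [2] states that the average of $n$ independent variables in $[0,b]$ exceeds its expectation by at least $t>0$ with probability at most $\exp(-2nt^2/b^2)$. Under Assumption 2, $\mathbf E[G/n]=J(\pi_e)$ [7]. Taking $b=i^*$ and $t=i^*\varepsilon_n+J(\pi_b)-J(\pi_e)>i^*\varepsilon_n$ shows that the test passes on clean data with probability less than $\delta$. So the IS test is $\alpha$-secure under Assumptions 1 and 2 alone.

**Splitting the fraction loses nothing in the worst case.** Inequalities (2)–(4) are equalities when $G=0$ and $G'=W'=ki^*$, and, for WIS, $W=i^{\min}$. These are the values at which [6, Appendix B] evaluates its maximum, which explains why the constants agree.

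**The optimal attack also needs no calculus.** The attack identified in [6] appends $k$ trajectories of weight $i^*$ and return $1$, so that $G'=W'=ki^*$. For every $D$, this choice plainly maximizes the IS estimate $(G+G')/(n+k)$. For WIS, $G\le W$ and $G'\le W'\le ki^*$ give

$$1-\frac{G+G'}{W+W'}=\frac{(W-G)+(W'-G')}{W+W'}\ge\frac{W-G}{W+ki^*},$$

with equality for the same choice.

## 6 Panacea: Security with Clipped Weights

The `Panacea` algorithm of [6] aims at a user-chosen $\alpha$ by clipping weights, a technique it takes from Bottou et al. [1]. It replaces each weight $w$ with $\min(w,c)$, and replaces $i^*$ in (1) with $c$. Our proof also yields its settings of $c$. Write $\Delta=\varepsilon_n-\varepsilon_{n+k}$.

**Corollary 1.** *The clipped test is quasi-$\alpha$-secure, and is $\alpha$-secure if it satisfies Assumption 3, in each of these cases:*

1. *IS is used, $\alpha>0$, and $c=\alpha\big/\big(\Delta+\frac{k}{n+k}\big)$.*
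2. *WIS is used, $0<\alpha-\Delta<1$, $c=\dfrac{i^{\min}(\alpha-\Delta)}{k(1-\alpha+\Delta)}$, and the clipped weights of $D$ always sum to at least $i^{\min}>0$.*

*Proof.* The clipped sums satisfy $G\ge0$ and $0\le G'\le W'\le kc$, and in the second case $W\ge i^{\min}>0$. The proof of Theorem 1 therefore applies with $c$ in place of $i^*$. The stated values of $c$ make the resulting entries of Table 1 equal to $\alpha$. $\square$

The condition on the clipped total weight is used implicitly in [6, Appendix C.1]. It holds, for example, when $c\ge i^{\min}>0$.

## Broader Impact

A short proof makes a safety guarantee easier to audit. The guarantee itself is unchanged: it needs a bound on the number of fabricated trajectories, and for WIS it is only as strong as the test on clean data.
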